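\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{informal}{Theorem (Informal)}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bL}{\beta^{\mathrm{L}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}

\title{Label noise gradient flow implicitly solves the Lasso:\\
a short proof and a sharp form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label noise steers the training of a quadratically parametrised linear model towards sparse predictors. Pillaud-Vivien, Reygner and Flammarion made this precise by relating the continuous time dynamics to a weighted Lasso. We give a short proof of their convergence theorems, in which one pathwise comparison with a Bessel process serves both noise regimes. One inequality in their statement, which bounds the fluctuations outside the support, is false unless the rank of the design equals the size of the support. We prove it in that case, and otherwise determine exactly which correction it needs. All the other assertions are proved as stated, with the same exponential rates and fewer hypotheses. The proof also identifies the limit law: the surviving coordinates are independent Gamma variables whose means are the Lasso coefficients.
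\end{abstract}

\noindent\textbf{Keywords:} Label noise, Lasso, Bessel process, Langevin diffusion.

\section{Introduction}

When many parameters fit the data, the training algorithm decides which of them is returned. The quadratic parametrisation $\beta=\theta^2$ of a linear predictor is one of the few nonconvex models in which this choice can be computed. Gradient flow favours sparse predictors when its initialisation is small \citep{woodworth}, and sampling noise reinforces this tendency \citep{pesme}. Noise added to the labels produces sparsity even from a large initialisation \citep{haochen,li}.

\citet{prf}, abbreviated PRF below, explained the last phenomenon at a fixed noise level $\delta$. They observed that the label noise gradient flow is a stochastic mirror flow for a weighted Lasso with penalty $\delta$. Their main result has two parts. For large $\delta$, the flow collapses to zero exponentially fast. For small $\delta$, only the coordinates outside the support of the ground-truth collapse, and the others fluctuate at scale $\sqrt\delta$ around the Lasso solution.

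Their proof treats the two regimes separately. The first uses an auxiliary gradient flow and a comparison of stochastic differential equations (SDEs). The second uses another comparison, with a time-dependent SDE whose drift is singular. That equation calls for a pathwise uniqueness argument based on the theorems of Veretennikov and Girsanov, and for a recursion over excursions to find its limit. A Poincar\'e inequality and the Laplace method then control the limit. This leads us to ask:
\begin{center}
\textit{Can the convergence to the Lasso be read directly from the monotonicity of the drift?}
\end{center}

\subsection{Main contribution and paper organisation}

We show that it can. Section~\ref{sec:setup} fixes the model and Section~\ref{sec:results} states the results, which may be summarised as follows.

\begin{informal}
In both regimes, and from any positive initialisation, the coordinates outside the support of the Lasso solution vanish at exponential rates equal to the Lagrange multipliers. The other coordinates converge in law to independent Gamma variables centred at the Lasso solution.
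\end{informal}

The simplification comes from the order of the steps. We first prove that the coordinates outside the support vanish. This needs no strong convexity: the inequality $w(\e^w-1)\geq0$ is enough, in both regimes at once. What remains on the support is a convex Langevin diffusion with an integrable perturbation. Its Gibbs measure is explicit, and Markov's inequality bounds its tails. Of the steps listed above, only one comparison with a Bessel process is kept. The hypotheses $n\geq2$ and $\beta_{S^*}(0)\neq\bL_{S^*}$ of PRF are no longer needed.

There is one assertion of PRF that we do not prove in general, because it is false. Their off-support bound in the standard noise regime says that the random factor in front of the exponential decay stays bounded in probability. In fact its logarithm typically has size $\sqrt t$. Proposition~\ref{prop:sharp} proves the original bound for every design for which it is true, and gives the optimal correction for all other designs. Support recovery and the decay rates are unaffected.

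Section~\ref{sec:dynamics} sets up the argument, and Section~\ref{sec:example} gives a counterexample to the original bound that can be checked by hand. Complete proofs are in the two appendices.

\subsection{Additional related work}

We know of no proof of these theorems other than that of PRF, and we borrow several of its ideas. These are the logarithmic coordinates, the residual process in $\R^n$, the radial Brownian motion, the use of a Bessel process (there, only for large noise) and the coupling with a Langevin diffusion. Other analyses of label noise concern small step sizes near the set of interpolators \citep{blanc,damian,li,stephanovitch}. \citet{mertikopoulos} study mirror flows with persistent noise for general convex objectives.

The predictor $\beta(t)$ also solves a stochastic Lotka--Volterra system. For such systems \citet{ramirez}, building on \citet{hening}, identifies the surviving species and the extinction rates. The hypotheses of that work would here require $X^\top X$ to be invertible, which excludes $d>n$. Gamma stationary laws are known for Lotka--Volterra systems whose noise is matched to the interactions \citep{capitan}, as are Dirichlet laws for replicator dynamics \citep{hofbauer}. We therefore claim no novelty for the form of the invariant measure.

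Two further devices are classical. Restarting an unperturbed flow at a late time is the usual way to treat almost-orbits of contraction semigroups \citep{miyadera}. Exponential moment bounds for the potential of a log-concave measure, like the one we obtain by dilation, are well known \citep[see][]{fradelizi}.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and for the associated operator norm, $\odot$ for the entrywise product, and $\one$ for a vector of ones. Squares, exponentials, logarithms and inequalities of vectors are entrywise. The columns of $X\in\R^{n\times d}$ are $z_1,\dots,z_d\in\R^n$. For $S\subset\{1,\dots,d\}$, the matrix $X_S$ and the vector $\beta_S$ keep the columns and the entries indexed by $S$.

\section{Setup and preliminaries}\label{sec:setup}

\subsection{Noiseless sparse regression}

We use the normalised variables of PRF: a design $X\in\R^{n\times d}$, outputs $y\in\R^n$, a noise level $\delta>0$ and weights $h_k=\|z_k\|^2$. The two assumptions below are contained in their three, and are in force throughout.

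\begin{assumption}[No degenerate coordinate]\label{ass:h}
Every column $z_k$ is nonzero.
\end{assumption}

\begin{assumption}[Ground-truth]\label{ass:truth}
There is $\beta^*\geq0$ with $X\beta^*=y$ whose support $S^*$ is either empty, or such that $G:=X_{S^*}^\top X_{S^*}$ is invertible and
$h_{S^{*c}}>X_{S^{*c}}^\top X_{S^*}G^{-1}h_{S^*}$.
\end{assumption}

\subsection{Label noise stochastic gradient flow}

Let $B$ be a standard Brownian motion in $\R^n$. The flow is
\begin{equation}\label{eq:theta}
\dd\theta(t)=-\big[X^\top(X\theta(t)^2-y)\big]\odot\theta(t)\,\dd t+\sqrt\delta\,\theta(t)\odot\big[X^\top\dd B(t)\big].
\end{equation}
Its coefficients are polynomial, so it has a unique strong solution until an explosion time $\tau_\infty$. We put $\beta(t)=\theta(t)^2$ and fix a deterministic $\beta(0)>0$. Constants denoted by $C$ are deterministic. Like the explicit constants of PRF, they depend on $X$, $y$, $\beta(0)$ and the fixed level $\delta$.

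\subsection{Mirror flow structure and Lasso}

Each $\theta_k/\theta_k(0)$ is a stochastic exponential, so $\beta$ stays positive before $\tau_\infty$. By It\^o's formula,
\begin{equation}\label{eq:mirror}
\dd\log\beta(t)=-\nabla L_\delta(\beta(t))\,\dd t+2\sqrt\delta\,X^\top\dd B(t),
\qquad L_\delta(\beta):=\|X\beta-y\|^2+\delta\langle h,\beta\rangle .
\end{equation}
The \emph{weighted Lasso} is the problem of minimising $L_\delta$ over $\beta\geq0$.

\section{Main results}\label{sec:results}

\subsection{The recovery problem for the weighted Lasso}

Each of the two regimes comes with a candidate minimiser $\bL$ and a multiplier $\mu$.
\begin{itemize}
\item \emph{Large noise:} $\delta>\delta_+:=\inf\{\delta'>0:\delta'h>2X^\top y\}$. Set $\bL=0$ and $\mu=\delta h-2X^\top y$. If $S^*=\emptyset$, then $y=0$ and every $\delta>0$ belongs to this regime.
\item \emph{Standard noise:} $S^*\neq\emptyset$ and $\delta<\delta_-:=\sup\{\delta'>0:\beta^*_{S^*}>\frac{\delta'}2G^{-1}h_{S^*}\}$. Set
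\[
\bL_{S^*}=\beta^*_{S^*}-\tfrac\delta2G^{-1}h_{S^*},\qquad \bL_{S^{*c}}=0,\qquad
\mu=\delta\big(h-X^\top X_{S^*}G^{-1}h_{S^*}\big).
\]
\end{itemize}
Let $S=\emptyset$ in the first regime and $S=S^*$ in the second, and let $s=|S|$.

\begin{theorem}\label{thm:lasso}
In both regimes, $\bL$ is the only solution of the weighted Lasso. Its support is $S$, and
\begin{equation}\label{eq:kkt}
\nabla L_\delta(\bL)=\mu,\qquad \mu_S=0,\qquad \mu_{S^c}>0,\qquad (z_k)_{k\in S}\text{ are linearly independent}.
\end{equation}
\end{theorem}

This is the usual primal--dual verification, carried out in Appendix~\ref{app:lasso}.

\subsection{SDE convergence results}

\subsubsection{The large noise regime}

\begin{theorem}[Large noise regime convergence]\label{thm:large}
Let $\delta>\delta_+$. There are a constant $C$ and a process $\zeta$, distributed as $(4\delta\|B(t)\|^2)_{t\geq0}$, such that almost surely $\tau_\infty=+\infty$ and
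\[
\forall t\geq0,\qquad \beta(t)\leq C\exp\big(\|X^\top\|\sqrt{\zeta(t)}\,\one-\mu t\big).
\]
Moreover $t^{-1}\log\beta(t)\to-\mu$ almost surely, and so $\beta(t)\to\bL=0$.
\end{theorem}

This is the theorem of Section~3.2.1 of PRF, with the addition that the rates $\mu_k$ are exact.

\subsubsection{The standard noise regime}

Let $\rho>0$ be the smallest eigenvalue of $G$, and set
\begin{equation}\label{eq:kappa}
b=\min_{k\in S}\bL_k,\qquad \eta=\frac{2s\delta}{b},\qquad \kappa^\delta=\frac{(\eta+\sqrt{2\eta})^2}{\rho}.
\end{equation}
As $\delta\to0$ we have $b\to\min_{k\in S}\beta^*_k>0$, and hence $\kappa^\delta=\mathcal O(\delta)$.

\begin{theorem}[Standard noise regime convergence]\label{thm:standard}
Let $S^*\neq\emptyset$ and $\delta<\delta_-$. Then $\tau_\infty=+\infty$ almost surely, and the following holds.
\begin{enumerate}[label=(\roman*)]
\item On the support. There is a nonnegative process $\xi$ such that, almost surely,
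\begin{equation}\label{eq:on}
\forall t\geq0,\qquad \bL_S\,\e^{-\|X_S^\top\|\sqrt{\xi(t)}}\leq\beta_S(t)\leq\bL_S\,\e^{\|X_S^\top\|\sqrt{\xi(t)}},
\end{equation}
and such that
\begin{equation}\label{eq:tail}
\xi(t)\to\xi_\infty\text{ in law, with }\quad
\Prob(\xi_\infty\geq u\delta)\leq3\exp\Big(-\sqrt{u\delta/\kappa^\delta}\Big)\quad\text{for all }u>0 .
\end{equation}
Moreover $\beta_S(t)$ converges in law to a vector of independent Gamma variables with shapes $\bL_k/\delta$ and common scale $\delta$.
\item Outside the support. There are a constant $C$ and a process $\zeta$, distributed as $(4\delta\|B(t)\|^2)_{t\geq0}$, such that, almost surely,
\begin{equation}\label{eq:off}
\forall t\geq0,\qquad \beta_{S^c}(t)\leq C\exp\big(\|X_{S^c}^\top\|\sqrt{\zeta(t)}\,\one-\mu_{S^c}t\big).
\end{equation}
Moreover $t^{-1}\log\beta_{S^c}(t)\to-\mu_{S^c}$ almost surely, and so $\beta_{S^c}(t)\to0$.
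\end{enumerate}
\end{theorem}

For $k\in S$, the limit law of $\beta_k(t)$ has mean $\bL_k=\beta^*_k+\mathcal O(\delta)$ and variance $\delta\bL_k$. Part (i) contains part (i) of the theorem in Section~3.2.2 of PRF, where the prefactor in \eqref{eq:tail} is $6$. Our $\xi(t)$ is a function of $\beta_S(t)$, whereas theirs solves an auxiliary SDE. Neither statement gives a speed for the convergence in law.

Their part (ii) is \eqref{eq:off} with $\xi$ in place of $\zeta$. It is the case $\phi=0$ of the next result.

\begin{proposition}[Sharp form of the original off-support bound]\label{prop:sharp}
In the setting of Theorem~\ref{thm:standard}, let $\phi:[0,\infty)\to[0,\infty)$ be deterministic, and consider the bound
\begin{equation}\label{eq:phi}
\forall t\geq0,\qquad \beta_{S^c}(t)\leq C\exp\Big(\big(\|X_{S^c}^\top\|\sqrt{\xi(t)}+\phi(t)\big)\one-\mu_{S^c}t\Big).
\end{equation}
\begin{enumerate}[label=(\roman*)]
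\item If $\rank X=s$, or if $\phi(t)/\sqrt t\to\infty$, then there are a constant $C$ and a single process $\xi$ that satisfies \eqref{eq:tail} and, almost surely, \eqref{eq:on} and \eqref{eq:phi}.
\item In every other case, there is no constant $C$ and no process $\xi$ converging in law for which \eqref{eq:phi} holds almost surely.
\end{enumerate}
\end{proposition}

Thus the statement of PRF holds word for word if and only if $\rank X=s$. The gap is in their Appendix~B.2.2, which applies the inequality $\|X_S^\top r\|^2\geq\rho\|r\|^2$ to all $r\in\R^n$. It is valid on the span of $(z_k)_{k\in S}$, but its left side vanishes on the orthogonal complement.

\section{Dynamics description and proof sketch}\label{sec:dynamics}

\subsection{One dual process for both regimes}

Let $E$ be the span of $(z_k)_{k\in S}$, and let $P$ be the orthogonal projection onto $E$. By linear independence, there is a unique $r_0\in E$ with $\langle z_k,r_0\rangle=\log(\beta_k(0)/\bL_k)$ for all $k\in S$. If $S=\emptyset$, then $r_0=0$. For $t<\tau_\infty$, define
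\begin{equation}\label{eq:r}
r(t)=r_0-2\int_0^tX\big(\beta(v)-\bL\big)\,\dd v+2\sqrt\delta\,B(t).
\end{equation}
By \eqref{eq:kkt}, $\nabla L_\delta(\beta)=2X^\top X(\beta-\bL)+\mu$. So \eqref{eq:mirror} reads $\dd\log\beta=X^\top\dd r-\mu\,\dd t$, that is,
\begin{equation}\label{eq:rep}
\beta_k(t)=a_k\,\e^{\langle z_k,r(t)\rangle-\mu_kt},\qquad a_k:=\beta_k(0)\,\e^{-\langle z_k,r_0\rangle}.
\end{equation}
For $k\in S$ we have $a_k=\bL_k$ and $\mu_k=0$.

\subsection{Outside the support: monotonicity}

Put $w_k=\langle z_k,r(t)\rangle$. Since $w\e^w\geq w$ for all real $w$, Eq.~\eqref{eq:rep} gives
$(\beta_k(t)-\bL_k)w_k\geq(a_k\e^{-\mu_kt}-\bL_k)w_k$. The right side is zero for $k\in S$, and $\bL_k=0$ for $k\notin S$. Summing over $k$, we bound the radial drift of $r$:
\begin{equation}\label{eq:radial}
\big\langle r(t),-2X(\beta(t)-\bL)\big\rangle\leq f(t)\|r(t)\|,\qquad
f(t):=2\sum_{k\notin S}a_k\|z_k\|\e^{-\mu_kt}.
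\end{equation}
The function $f$ is deterministic and integrable. Hence $\|r\|$ can exceed a Bessel process by at most a constant (Lemma~\ref{lem:bessel}). In particular $r(t)=o(t)$, and the term $-\mu_kt$ dominates in \eqref{eq:rep}.

\subsection{On the support: a perturbed Langevin diffusion}

The coordinates in $S$ depend only on $p(t):=Pr(t)$. Consider the convex function
\[
U(x)=\sum_{k\in S}\bL_k\big(\e^{\langle z_k,x\rangle}-1-\langle z_k,x\rangle\big),\qquad x\in E,
\]
whose minimum is $U(0)=0$. By \eqref{eq:rep}, $\nabla U(p(t))=X_S(\beta_S(t)-\bL_S)$. Projecting \eqref{eq:r} gives
\begin{equation}\label{eq:p}
\dd p=-2\nabla U(p)\,\dd t+2\sqrt\delta\,P\,\dd B+Pg\,\dd t,\qquad g(t):=-2X_{S^c}\beta_{S^c}(t).
\end{equation}
By the previous step, $g$ is almost surely integrable. A convex gradient drift does not increase distances, so switching off $g$ at a late time changes the whole future path very little. Therefore $p(t)$ has the same limit law as the unperturbed diffusion (Lemma~\ref{lem:limit}), and we take $\xi=\|p\|^2$.

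\section{An exactly solvable example}\label{sec:example}

Take $n=d=2$, $X=I_2$, $y=(1,0)$, $\beta(0)=(1,1)$ and $\delta=1$. Then $S^*=\{1\}$, $\delta_-=2$, $\bL=(1/2,0)$ and $\mu=(0,1)$. All the hypotheses of the standard noise theorem of PRF hold. The second coordinate of \eqref{eq:mirror} is $\dd\log\beta_2=-(2\beta_2+1)\,\dd t+2\,\dd B_2$, whose solution is
\[
\beta_2(t)=\frac{\e^{2B_2(t)-t}}{1+2\int_0^t\e^{2B_2(v)-v}\,\dd v}.
\]
The denominator has a finite limit almost surely. Thus $\log\beta_2(t)+t=2B_2(t)+\mathcal O(1)$, and this exceeds $\sqrt t$ with a probability that has a positive limit. It cannot be bounded by $\log C+\sqrt{\xi(t)}$ with $\xi(t)$ converging in law.

\section{Conclusion}

Once the dual process is centred at the Lasso solution, monotonicity alone removes the coordinates outside the support. The remaining ones follow a convex Langevin diffusion up to an integrable error. The directions orthogonal to the active columns feel no lasting restoring force, which is why the off-support fluctuations are Brownian. Apart from the limit $\delta\to0$ in \eqref{eq:kappa}, the analysis of the flow uses only \eqref{eq:kkt}. It therefore applies also at intermediate noise levels, whenever a Lasso solution and its support satisfy \eqref{eq:kkt}. It does not cover a multiplier that vanishes outside the support.

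\appendix
\section*{\LARGE Appendix}

\section{Proof of Theorem~\ref{thm:lasso}}\label{app:lasso}

For large noise, $\nabla L_\delta(0)=\delta h-2X^\top y=\mu$, which is positive because $\delta>\delta_+$. For standard noise, $\delta<\delta_-$ gives $\bL_S>0$. Also $X\bL-y=-\frac\delta2X_SG^{-1}h_S$, so $\nabla L_\delta(\bL)=\mu$. This vector vanishes on $S$, and is positive on $S^c$ by Assumption~\ref{ass:truth}. Hence \eqref{eq:kkt} holds in both regimes. Since $L_\delta$ is quadratic and $\langle\mu,\bL\rangle=0$,
\[
L_\delta(\beta)-L_\delta(\bL)=\|X(\beta-\bL)\|^2+\langle\mu,\beta\rangle\geq0\qquad\text{for all }\beta\geq0.
\]
Equality forces $\beta_{S^c}=0$, and then $\beta_S=\bL_S$ by linear independence. \qed

\section{Proof of Theorems~\ref{thm:large} and~\ref{thm:standard} and of Proposition~\ref{prop:sharp}}

Besides basic It\^o calculus, we use two classical facts. PRF also rely on the construction of Bessel processes and on the ergodicity of Langevin diffusions.
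\begin{enumerate}[label=(F\arabic*)]
\item \emph{Bessel processes} \citep[Section~XI.1 and Theorem~VI.2.3]{revuz}. Given a real Brownian motion $W$, there is a continuous process $R=2\sqrt\delta\,W+A$, distributed as $(2\sqrt\delta\|B(t)\|)_{t\geq0}$, with
\[
A(t)=\int_0^t\frac{2\delta(n-1)}{R(v)}\,\dd v\quad\text{if }n\geq2,\qquad
A(t)=-2\sqrt\delta\min_{v\leq t}W(v)\quad\text{if }n=1.
\]
In both cases $A$ is nondecreasing.
\item \emph{Langevin diffusions} \citep[Theorem~2.1, after a linear change of time]{roberts}. Let $V$ be a smooth function on a Euclidean space, with $\int\e^{-V/\delta}<\infty$ and $\langle\nabla V(x),x\rangle\geq0$ for all $x$. Let $B'$ be a standard Brownian motion in that space. From any starting point, the solution of $\dd q=-2\nabla V(q)\,\dd t+2\sqrt\delta\,\dd B'$ does not explode, and it converges in law to the probability measure with density proportional to $\e^{-V/\delta}$.
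\end{enumerate}

\subsection{Outside the support: Theorem~\ref{thm:large} and Theorem~\ref{thm:standard}(ii)}

This subsection covers both regimes. Set
\[
K=\|r_0\|+\int_0^\infty f(t)\,\dd t=\|r_0\|+2\sum_{k\notin S}\frac{a_k\|z_k\|}{\mu_k}.
\]

\begin{lemma}[Bessel bound]\label{lem:bessel}
There is a continuous process $R$, distributed as $(2\sqrt\delta\|B(t)\|)_{t\geq0}$, such that almost surely $\|r(t)\|\leq K+R(t)$ for all $t<\tau_\infty$.
\end{lemma}

\begin{proof}
Let $\nu(t)=r(t)/\|r(t)\|$ if $t<\tau_\infty$ and $r(t)\neq0$, and let $\nu(t)$ be a fixed unit vector otherwise. By L\'evy's characterisation, $W=\int_0^\cdot\langle\nu,\dd B\rangle$ is a Brownian motion. Let $R=2\sqrt\delta\,W+A$ be given by (F1). On every compact interval of $[0,\tau_\infty)$ on which $r$ does not vanish, It\^o's formula\footnote{To cover all these random intervals at once, apply the formula to $C^2$ functions $N_j$ equal to $\|x\|$ for $\|x\|\geq1/j$, for $j=1,2,\dots$. The local martingale $\int\langle\nabla N_j(r)-\nu,\dd B\rangle$ is constant on every interval on which $\|r\|>1/j$, because its bracket is \citep[Proposition~IV.1.13]{revuz}.} and \eqref{eq:radial} give
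\[
\dd\|r\|\leq\Big(f(t)+\frac{2\delta(n-1)}{\|r\|}\Big)\dd t+2\sqrt\delta\,\dd W .
\]
The Brownian terms cancel in $D:=\|r\|-R$. Fix $t<\tau_\infty$ with $D(t)>0$. Let $\sigma$ be the last zero of $D$ in $[0,t]$, or $\sigma=0$ if there is none, so that $D(\sigma)\leq\|r_0\|$. On $(\sigma,t]$ we have $\|r\|>R\geq0$. On that interval, therefore, $r\neq0$ and $\dd A\geq2\delta(n-1)\|r\|^{-1}\dd t$, which gives $\dd D\leq f\,\dd t$. By continuity at $\sigma$,
\[
D(t)\leq D(\sigma)+\int_\sigma^tf(v)\,\dd v\leq K.\qedhere
\]
\end{proof}

Inserting the lemma in \eqref{eq:rep}, we obtain
\begin{equation}\label{eq:twosided}
\big|\log(\beta_k(t)/a_k)+\mu_kt\big|\leq\|z_k\|\big(K+R(t)\big)\qquad\text{for all }k\text{ and all }t<\tau_\infty .
\end{equation}
As $R$ is continuous on $[0,\infty)$, $\beta$ cannot blow up in finite time, so $\tau_\infty=+\infty$. For $k\notin S$ we have $\|z_k\|\leq\|X_{S^c}^\top\|$. Hence \eqref{eq:off} holds with $\zeta=R^2$ and $C=\max_ka_k\e^{K\|z_k\|}$. Finally $R(t)/t\to0$ almost surely, by the law of large numbers for Brownian motion, so \eqref{eq:twosided} gives $t^{-1}\log\beta(t)\to-\mu$. This proves Theorem~\ref{thm:large} when $S=\emptyset$. When $S=S^*$, it proves non-explosion and part (ii) of Theorem~\ref{thm:standard}. \qed

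\subsection{On the support: Theorem~\ref{thm:standard}(i)}

From now on $S=S^*\neq\emptyset$. The map $x\mapsto w=X_S^\top x$ is a linear bijection from $E$ to $\R^s$, and $\|w\|^2\geq\rho\|x\|^2$ for $x\in E$. With $\alpha_k=\bL_k/\delta$,
\begin{equation}\label{eq:product}
\e^{-U(x)/\delta}=\prod_{k\in S}\exp\big(\alpha_k(1+w_k-\e^{w_k})\big).
\end{equation}
Each factor is integrable in $w_k$. So there is a random vector $p_\infty$ in $E$ with density proportional to $\e^{-U/\delta}$.

\begin{lemma}[Limit law]\label{lem:limit}
As $t\to\infty$, $p(t)$ converges in law to $p_\infty$.
\end{lemma}

\begin{proof}
By part (ii), $g$ decays exponentially, so $\varepsilon_T:=\int_T^\infty\|g(v)\|\,\dd v\to0$ almost surely as $T\to\infty$. Fix $T$, and let $q$ solve
\[
\dd q=-2\nabla U(q)\,\dd t+2\sqrt\delta\,P\,\dd B\quad\text{on }[T,\infty),\qquad q(T)=p(T).
\]
Fact (F2) applies, since $U$ is convex and minimal at $0$, and $PB$ is a standard Brownian motion in $E$. Conditioning on $p(T)$, we see that $q(t)\to p_\infty$ in law.

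By \eqref{eq:p}, the difference $p-q$ is $C^1$. Convexity gives $\langle p-q,\nabla U(p)-\nabla U(q)\rangle\geq0$, so $\frac{\dd}{\dd t}\|p-q\|\leq\|g\|$ wherever $p\neq q$. Hence $\|p(t)-q(t)\|\leq\varepsilon_T$ for all $t\geq T$. For every $1$-Lipschitz function $\psi:E\to[0,1]$, it follows that
\[
\limsup_{t\to\infty}\big|\E\psi(p(t))-\E\psi(p_\infty)\big|\leq\E\min(1,\varepsilon_T).
\]
The right side tends to $0$ as $T\to\infty$, by dominated convergence.
\end{proof}

\begin{lemma}[Concentration]\label{lem:tail}
Let $\ell=\eta+\sqrt{2\eta}$. For all $\lambda>0$, $\ \Prob(\|X_S^\top p_\infty\|\geq\lambda)\leq3\e^{-\lambda/\ell}$.
\end{lemma}

\begin{proof}
Let $c=1-1/(2s)$. Convexity and $U(0)=0$ give $cU(x)\geq U(cx)$. By a dilation of the $s$-dimensional space $E$ and Bernoulli's inequality,
\[
\E\,\e^{U(p_\infty)/(2s\delta)}=\frac{\int_E\e^{-cU(x)/\delta}\,\dd x}{\int_E\e^{-U(x)/\delta}\,\dd x}\leq c^{-s}\leq2 .
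\]
Next, $\e^v-1-v\geq v^2/(2+|v|)$ for all real $v$. This is clear for $v\geq0$. For $v=-m<0$ it reads $(2+m)\e^{-m}-2+m\geq0$, and this function vanishes at $0$ and has derivative $1-(1+m)\e^{-m}\geq0$. Consequently $U(x)\geq b\|w\|^2/(2+\|w\|)$ with $w=X_S^\top x$, and Markov's inequality gives
\[
\Prob(\|X_S^\top p_\infty\|\geq\lambda)\leq2\exp\Big(-\frac{\lambda^2}{\eta(2+\lambda)}\Big).
\]
We have $\ell^2=\eta\ell+\ell\sqrt{2\eta}\geq\eta(2+\ell)$. If $\lambda\geq\ell$, then $\frac{\lambda}{2+\lambda}\geq\frac{\ell}{2+\ell}\geq\frac\eta\ell$, and the bound is at most $2\e^{-\lambda/\ell}$. If $\lambda<\ell$, then $3\e^{-\lambda/\ell}>1$.
\end{proof}

Take $\xi(t)=\|p(t)\|^2$ and $\xi_\infty=\|p_\infty\|^2$. For $k\in S$, Eq.~\eqref{eq:rep} reads $\beta_k(t)=\bL_k\e^{\langle z_k,p(t)\rangle}$, which gives \eqref{eq:on}. Lemma~\ref{lem:limit} gives $\xi(t)\to\xi_\infty$ in law. Since $\|X_S^\top p_\infty\|^2\geq\rho\,\xi_\infty$, Lemma~\ref{lem:tail} with $\lambda=\sqrt{\rho u\delta}$ gives \eqref{eq:tail} with $\kappa^\delta=\ell^2/\rho$.

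Finally, the substitution $\gamma_k=\alpha_k\e^{w_k}$ turns the density \eqref{eq:product} into a multiple of $\prod_{k\in S}\gamma_k^{\alpha_k-1}\e^{-\gamma_k}$. As $\bL_k\e^{w_k}=\delta\gamma_k$, the limit law of $\beta_S(t)$ is the announced product of Gamma laws. The proof of Theorem~\ref{thm:standard} is complete. \qed

\subsection{The sharp off-support bound: Proposition~\ref{prop:sharp}}

If $S^c=\emptyset$, then $\rank X=s$ and \eqref{eq:phi} is void. Otherwise put $N=\|X_{S^c}^\top\|>0$.

\paragraph{Proof of (i).} Take $C=\max_ka_k$. If $\rank X=s$, every $z_k$ lies in $E$, so $\langle z_k,r\rangle=\langle z_k,p\rangle$. Then \eqref{eq:rep} gives \eqref{eq:phi} with the process $\xi=\|p\|^2$ used above, for any $\phi\geq0$.

If $\phi(t)/\sqrt t\to\infty$, define $\xi$ instead by
\[
\sqrt{\xi(t)}=\max\big(\|p(t)\|,\ \|r(t)\|-\phi(t)/N\big).
\]
Then \eqref{eq:on} holds because $\xi\geq\|p\|^2$. The bound \eqref{eq:phi} follows from \eqref{eq:rep} because $N\|r\|\leq N\sqrt\xi+\phi$. By Lemma~\ref{lem:bessel} and Brownian scaling,
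\[
\Prob\big(\xi(t)\neq\|p(t)\|^2\big)\leq\Prob\big(K+2\sqrt{\delta t}\,\|B(1)\|>\phi(t)/N\big)\longrightarrow0 .
\]
The limit law of $\xi(t)$ is therefore unchanged, and \eqref{eq:tail} holds.

\paragraph{Proof of (ii).} Now $\rank X>s$, and there are $M<\infty$ and times $t_j\to\infty$ with $\phi(t_j)\leq M\sqrt{t_j}$. Let $Q=I_n-P$, and choose $k\notin S$ with $Qz_k\neq0$. Since $Qr_0=0$ and $QX_S=0$, Eq.~\eqref{eq:r} gives $Qr(t)=2\sqrt\delta\,QB(t)+\int_0^tQg(v)\,\dd v$. By \eqref{eq:rep},
\[
\log\beta_k(t)+\mu_kt=2\sqrt\delta\,\langle Qz_k,B(t)\rangle+\Big[\log a_k+\langle z_k,p(t)\rangle+\int_0^t\langle Qz_k,g(v)\rangle\,\dd v\Big].
\]
The bracket is bounded in probability as $t\to\infty$, because $p(t)$ converges in law and $g$ is almost surely integrable. Therefore
\[
\frac{\log\beta_k(t)+\mu_kt}{\sqrt t}\longrightarrow\mathcal N\big(0,\,4\delta\|Qz_k\|^2\big)\quad\text{in law}.
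\]
In particular, the probability that $\log\beta_k(t_j)+\mu_kt_j>(M+1)\sqrt{t_j}$ has a positive limit. Under \eqref{eq:phi}, this event implies $\log C+N\sqrt{\xi(t_j)}>\sqrt{t_j}$. If $\xi(t)$ converges in law, the probability of the latter event tends to $0$, which is a contradiction. \qed

\begin{remark}[Dependence of $\kappa^\delta$ on $s$]
The theorem of PRF asks only for $\kappa^\delta=\mathcal O(\delta)$. The last remark of their appendix suggests the asymptotic bound $13\delta/(b\rho)$, while \eqref{eq:kappa} gives $\kappa^\delta\sim4s\delta/(b\rho)$. Some growth in $s$ is unavoidable. For $X=I_s$ and $y=\one$, Eq.~\eqref{eq:on} forces $\xi(t)\geq\max_k\log^2(\beta_k(t)/\bL_k)$. Divide by $\delta$, and let $t\to\infty$ and then $\delta\to0$. By the Gamma limit, the right side converges in law to the maximum of $s$ independent squared standard Gaussians, whose mean is unbounded in $s$. On the other hand, \eqref{eq:tail} implies $\E\xi_\infty\leq12\kappa^\delta$, even with prefactor $6$.
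\end{remark}

\end{document}
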